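\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf Supervisory parameter and state estimation without persistency of excitation using two smooth contracting observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervisory observers estimate the parameters and the state of a nonlinear system by comparing the output errors of observers tuned to different parameter values. Their convergence guarantees rely on persistency of excitation. We remove this condition for bounded open-loop data and for contracting observers that have more than $n/2$ continuous derivatives, where $n$ is the number of parameters. With a random sampling policy, a single observer recovers the accumulated output error of \emph{every} parameter value at \emph{all} update times, up to a sublinear term and a random constant. A second observer provides the state estimate. Under finite-energy disturbances, both estimates converge almost surely to the true values as soon as no wrong parameter has a square-integrable output error. No estimator can guarantee parameter convergence when this condition fails. The supervisor needs no excitation or noise bound and never replays past data, although its memory grows with time. For supervisors that access the model only through a bounded number of observers, we prove that randomisation is necessary, and that the accumulated errors cannot be recovered with fewer derivatives. The results apply to a neural mass model.
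\end{abstract}

\section{Introduction}
Multiple-model estimation reduces the joint estimation of parameters and states to the design of a state observer for known parameters. Copies of this observer are run at several parameter values, and a supervisor compares their output errors. Ideally, there would be one copy for each point of the parameter set, and the supervisor would return the least-squares estimate. Only finitely many copies can be run. The basic question about the architecture is therefore how many observers are needed to match the ideal bank, and for which data.

For nonlinear systems, the architecture was developed by Chong, Ne\v{s}i\'c, Postoyan and Kuhlmann \cite{chong15}, who proved convergence to a prescribed margin when the bank is large enough. Chong, Postoyan, Khong and Ne\v{s}i\'c \cite{chong17}, whose paper is our starting point, let the DIRECT algorithm \cite{jones} enlarge the bank automatically. Slowly varying parameters and bounded noise were subsequently treated in \cite{cuevas,meijer}. This line of work rests on persistency of excitation (PE): every wrong parameter must produce a definite output error on every time window of a fixed length. The exploratory adaptive observer of \cite{tyukin} also relies on PE.

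Under PE, a parameter value that is not being tested now can equally well be tested later. This is no longer true when the excitation fades, or arrives in rare bursts that expose different parts of the parameter set. Evidence against a parameter is then lost unless an observer happens to be near it. Moreover, no fixed distance is near enough, because an observer at distance $\rho$ from the true parameter can accumulate an error of order $\rho^2t$. Such data cannot be excluded when the input is not chosen by the user, as in neural recordings.

In this paper, we show that two observers can nevertheless match the ideal bank. We assume that the data are bounded and do not depend on the estimates. We also assume that the observer is contracting at a known rate and has more than $n/2$ continuous derivatives, where $n$ is the number of parameters. We thus ask more of the observer than \cite{chong17} does, and we do not ask for PE. The contributions are as follows.

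First, one randomly scheduled observer recovers the monitoring signals of the whole ideal bank, uniformly over the parameter set and over an infinite horizon, up to a sublinear term and a random constant (Theorem \ref{thm:bank}). This holds for arbitrary bounded data, and hence in the presence of persistent noise and modelling errors.

Second, under finite-energy disturbances, the estimates converge almost surely to a parameter and a trajectory that explain the data. These are the true ones whenever the data determine them (Theorem \ref{thm:est}). For the parameter, the condition is that no wrong value has a square-integrable output error, and it is necessary for any estimator.

Third, we prove limits for supervisors which, like those of \cite{chong15,chong17}, access the model only through a bounded number of observers (Theorem \ref{thm:low}). No deterministic sampling policy has the above convergence property, even for one parameter and a model that is infinitely differentiable in it. No random policy recovers the monitoring signals with $n/2$ or fewer derivatives.

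The resource that we count is the number of observers running in real time. Past data are never replayed, but the supervisor stores a partition of the parameter set that is refined as time goes on.

Several related results are known outside the supervisory framework. Divergence of the accumulated squared discrepancy is Wu's necessary condition for consistency in nonlinear regression \cite{wu}. Convergence under non-square-integrability conditions was obtained for linear regressions, and for separable ones with a monotonicity property, in \cite{drem,ortega}. We impose no such structure. Moving horizon estimators give error bounds without PE by optimising over the model on a window of stored data \cite{muntwiler,schiller}. Bandit methods were recently used for supervisory control with finitely many candidates \cite{sun}. Our policy borrows the ternary cells of \cite{jones}, importance weighting \cite{auer}, randomised telescoping sums \cite{rhee}, local polynomial models \cite{liu} and barycentric spanners \cite{awerbuch}. The analysis uses determinant doubling, in the manner of \cite{abbasi}. The main new step is to combine these tools so that the discretisation error stays bounded over an infinite horizon, although only one parameter is tested at a time and each test must outlast the observer's transient.

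Notation is collected in Section \ref{sec:prelim} and the problem is stated in Section \ref{sec:prob}. The estimator is constructed in Section \ref{sec:design} and analysed in Section \ref{sec:conv}. Section \ref{sec:low} contains the impossibility results, Section \ref{sec:ex} treats a neural mass model, and Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\mathbb{N}=\{0,1,\dots\}$. The $\infty$-norm of a vector is $|\cdot|$, and $\|\cdot\|$ is the associated $L^2$ norm of a signal. For a parameter dimension $n\geq1$, we set
\[
r:=\lfloor n/2\rfloor+1,\qquad d:=\binom{n+r-1}{n},\qquad \Theta:=[0,1]^n .
\]
The vector $\phi(p)\in[0,1]^d$ lists the monomials of degree less than $r$ in $p\in\Theta$.

Repeated trisection of all edges partitions $\Theta$ into $3^{nj}$ cubes of side $3^{-j}$, called the \emph{cells of depth $j$}. Their edges are half-open intervals, except that the last interval is closed. We number the $3^n$ children of each cell and order the cells of a given depth lexicographically by ancestry. The centre of the cell of depth $rj$ that contains $p$ is denoted by $[p]_j$. Hence $|p-[p]_j|\leq3^{-rj}$, and the two points lie in the same cell of depth $j$.

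\section{Problem formulation}\label{sec:prob}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,p^\star,u)+w,\qquad y=h(x,p^\star,u)+v,
\end{equation}
with state $x\in\mathbb{R}^{n_x}$, unknown constant parameter $p^\star\in\Theta$, and unknown disturbances $w$ and $v$. The input $u$ and the output $y$ are measured, and we call them the \emph{data}. For each $p\in\Theta$, we are given a state observer
\begin{equation}\label{eq:obs}
\dot{\hat x}=\hat f(\hat x,p,u,y),\qquad \hat y=h(\hat x,p,u).
\end{equation}

\begin{assum}\label{as:data}
The data are piecewise continuous and bounded by some $\Delta>0$, which need not be known. They do not depend on the random draws of the supervisor.
\end{assum}

\begin{assum}\label{as:smooth}
The functions $\hat f$ and $h$ have partial derivatives in $(\hat x,p)$ up to order $r$. The functions and these derivatives are continuous in all arguments. Moreover, $\hat f$ is Lipschitz in $y$ on bounded sets, and $\hat f(x,p,u,h(x,p,u))=f(x,p,u)$.
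\end{assum}

\begin{assum}\label{as:contr}
There are known constants $\kappa\geq1$ and $\lambda>0$ with the following property. For all $p\in\Theta$ and all data bounded by $\Delta$, the solutions of \eqref{eq:obs} are forward complete, and any two of them satisfy
\[
|\hat x_1(t)-\hat x_2(t)|\leq\kappa e^{-\lambda(t-s)}|\hat x_1(s)-\hat x_2(s)|,\qquad t\geq s\geq0 .
\]
\end{assum}

The identity in Assumption \ref{as:smooth} says that the observer is a copy of the plant with output injection. Assumption \ref{as:contr} is a contraction property \cite{lohmiller}. In contrast to \cite[Assumption 2]{chong17}, it requires the observer to forget its initial condition even when its parameter is wrong. It holds, for example, when the Jacobian of $\hat f$ in $\hat x$ is quadratically stable with bounds that are uniform in $p$.

Let $\xi(p,t)$ be the solution of \eqref{eq:obs} with $\xi(p,0)=0$. The \emph{ideal bank} consists of all these solutions, and its monitoring signals are
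\begin{equation}\label{eq:mu}
\mu(p,t):=\int_0^t|\tilde y(p,\tau)|^2d\tau,\qquad \tilde y(p,t):=h(\xi(p,t),p,u(t))-y(t).
\end{equation}
We use no forgetting factor, since evidence that is forgotten may never return. The excitation condition of interest is
\begin{equation}\label{eq:exc}
\mu(p,\infty)=\infty\qquad\text{for every }p\in\Theta\setminus\{p^\star\}.
\end{equation}
The PE condition of \cite{chong15,chong17} makes these signals grow linearly. Condition \eqref{eq:exc} allows arbitrarily slow growth and arbitrarily long pauses, and requires no uniformity in $p$.

An \emph{explanation} of the data is a pair $(p,x)$, with $p\in\Theta$ and $x$ bounded, that satisfies \eqref{eq:plant} with $p$ in place of $p^\star$ for some $w,v\in L^2([0,\infty))$. The true pair is an explanation when the plant state is bounded and the disturbances have finite energy. No estimator can distinguish between two explanations. Our objective is to recover \eqref{eq:mu}, and to converge to an explanation whenever there is one, with two copies of \eqref{eq:obs}.

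\section{Supervisory observer with a random sampling policy}\label{sec:design}
\subsection{Architecture}
Updates take place at the times $t_k:=kT_d$, $k\in\mathbb{N}$, where $T_d$ satisfies
\begin{equation}\label{eq:Td}
\kappa e^{-\lambda T_d}\leq3^{-r}.
\end{equation}
This is the only design parameter. We write $\mu_k(p):=\mu(p,t_k)$, and we let $e_k(p)$ be the restriction of $\tilde y(p,\cdot)$ to $[t_k,t_{k+1})$. Thus $\mu_k(p)=\sum_{l<k}\|e_l(p)\|^2$.

The first observer performs \emph{probes}. A probe of level $j\geq1$, launched at time $t_s$ with parameter $p$, resets the observer state to $0$ and runs \eqref{eq:obs} for $j+1$ periods. Its \emph{reading} $z_{s,j}(p)$ is the $L^2$ norm of its output error over the last period $[t_{s+j},t_{s+j+1})$. The reading is a function of the data, and it is defined whether or not the probe is performed.

The supervisor runs a \emph{test} for each integer $b\geq1$, whose purpose is to decide which parameters satisfy $\mu_k(p)\leq B_b:=b^{n+5}$. The test keeps a score $S^b_k:\Theta\to[0,\infty)$, with $S^b_0=0$. Its set of \emph{survivors} is
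\[
E^b_k:=\{p\in\Theta:S^b_k(p)\leq B_b\}.
\]
Test $b$ uses the levels $j\geq j_b:=1+\lfloor\log_3b\rfloor$. Note that $b<3^{j_b}\leq3b$. Define
\[
\rho_j:=3^{-rj},\qquad \varepsilon_j:=3^{j/8}\rho_j,\qquad m_j:=\lceil3^{j/(8d)}\rceil,\qquad N_j:=3^{nj}m_j^d .
\]
A squared reading is split among the levels by the non-negative functions
\[
\psi_{b,j_b}(z):=z^2-\min\{z^2,\varepsilon_{j_b}^2\},\qquad
\psi_{b,j}(z):=\min\{z^2,\varepsilon_{j-1}^2\}-\min\{z^2,\varepsilon_j^2\}\quad(j>j_b).
\]
For $z,z'\geq0$, these satisfy
\begin{equation}\label{eq:psi}
\sum_{j\geq j_b}\psi_{b,j}(z)=z^2,\qquad
|\psi_{b,j}(z)-\psi_{b,j}(z')|\leq|z^2-z'^2|,\qquad
\psi_{b,j}(z)=0\ \text{ for }z\leq\varepsilon_j .
\end{equation}

\subsection{The sampling policy}
One probe stands in for a whole group of survivors. The \emph{level-$j$ groups} of a set $E\subseteq\Theta$ are formed separately in each cell $Q$ of depth $j$. Let $W$ be the finite set consisting of the vectors $\phi([p]_j)$, $p\in E\cap Q$, and the columns of $\rho_jI_d$. Among the $d\times d$ matrices with columns in $W$, let $V$ maximise $|\det V|$. By Cramer's rule, $V^{-1}\phi([p]_j)\in[-1,1]^d$ for all $p\in E\cap Q$. Partition $[-1,1]^d$ into $m_j^d$ boxes of side $2/m_j$. Two points of $E\cap Q$ belong to the same group when their vectors $V^{-1}\phi([p]_j)$ lie in the same box.

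This partitions $E$ into $N_j$ numbered groups, some of which may be empty. We choose a \emph{representative} in each non-empty group. All such choices are made by fixed rules.

Let $\omega_0,\omega_1,\dots$ be independent and identically distributed. Each $\omega_k$ equals the symbol \textsf{continue} with probability $9/10$. Otherwise it is a triple $(b,j,i)$ with $b\geq1$, $j\geq j_b$ and $1\leq i\leq N_j$. We set
\[
\mathbb{P}\big(\omega_k=(b,j,i)\big):=\frac{(9/10)^{j-j_b}}{100\,b(b+1)N_j},\qquad
\pi_{b,j}:=(9/10)^j\,\mathbb{P}\big(\omega_k=(b,j,i)\big).
\]
Thus $\pi_{b,j}$ is the probability that a given triple is drawn and then followed by $j$ symbols \textsf{continue}. At time $t_k$, the supervisor proceeds as follows.
\begin{enumerate}[i.]
\item If a probe with label $(b,j,i)$ ends at $t_k$ with reading $z$, add $\psi_{b,j}(z)/\pi_{b,j}$ to the score of test $b$ on the group for which the probe was launched. Leave all other scores unchanged. This defines $S^b_k$ and $E^b_k$ for every $b$.
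\item Draw $\omega_k$. If it equals \textsf{continue}, let the current probe, if any, go on.
\item If $\omega_k=(b,j,i)$, abandon the current probe. If the $i$-th level-$j$ group of $E^b_k$ is non-empty, launch a probe of level $j$ at its representative, with label $(b,j,i)$.
\end{enumerate}

\begin{rem}
A given group of level $j$ is probed with probability roughly $3^{-nj}$. For $j>j_b$, this level accounts for an energy of at most roughly $3^{-2rj}$ per period. The increments of the score therefore shrink with $j$ when $2r>n$. The dead zone in \eqref{eq:psi} prevents errors of order $\rho_j$ from accumulating over time. The remaining differences within a group are controlled by regrouping the survivors, as shown in Lemma \ref{lem:track}.
\end{rem}

\subsection{Selection criterion}
The monitoring signals are estimated by
\begin{equation}\label{eq:muhat}
\hat\mu_k(p):=\max\big(\{0\}\cup\{B_b:p\notin E^b_k\}\big).
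\end{equation}
At most $k$ tests have a non-zero score at time $t_k$, so the maximum exists. The function $\hat\mu_k$ is integer-valued and non-decreasing in $k$. By induction, it is constant on each cell of depth $rk$, as are the scores. Let $\hat p_k$ be the centre of the first such cell on which $\hat\mu_k$ is minimal. The second observer starts from an arbitrary state, is never reset, and provides the state estimate:
\begin{equation}\label{eq:est}
\dot{\hat x}=\hat f(\hat x,\hat p_k,u,y),\qquad t\in[t_k,t_{k+1}).
\end{equation}

\begin{rem}\label{rem:cost}
By the Borel--Cantelli lemma, the triples drawn up to time $t_k$ almost surely satisfy $b=O(k^2)$ and $j=O(\log k)$. For fixed $n$, the memory and the number of arithmetic operations per update are therefore polynomial in $k$. They are not bounded, and the exponent grows with $n$.
\end{rem}

\section{Convergence guarantees}\label{sec:conv}
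\subsection{Main results}
Let $\gamma:=1/(16d(n+5))$.

\begin{thm}\label{thm:bank}
Suppose that Assumptions \ref{as:data}--\ref{as:contr} and \eqref{eq:Td} hold. There is a constant $C$, depending only on $n$, the observer, $T_d$ and $\Delta$, with the following property. For any data bounded by $\Delta$, there is a random variable $K\geq1$ such that, almost surely,
\begin{equation}\label{eq:main}
|\hat\mu_k(p)-\mu_k(p)|\leq C\mu_k(p)^{1-\gamma}+K\qquad\text{for all }p\in\Theta\text{ and all }k\in\mathbb{N}.
\end{equation}
For every $\delta\in(0,1)$, we have $K\leq C\ln^{n+5}(e/\delta)$ with probability at least $1-\delta$.
\end{thm}

\begin{thm}\label{thm:est}
Under the same assumptions, and with $\mu^{\min}_k:=\min_{p\in\Theta}\mu_k(p)$, the following statements hold almost surely.
\begin{enumerate}[(i)]
\item For all $k$, $\mu_k(\hat p_k)\leq\mu^{\min}_k+C\big((\mu^{\min}_k)^{1-\gamma}+K\big)$, where $C$ depends on the same quantities as in Theorem \ref{thm:bank}.
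\item If the data have an explanation, then $\hat p_k\to p_\infty$ and $\hat x(t)-x_\infty(t)\to0$ for some explanation $(p_\infty,x_\infty)$.
\item If the plant state is bounded, $w,v\in L^2$ and \eqref{eq:exc} holds, then $\hat p_k\to p^\star$ and $\hat x(t)-x(t)\to0$.
\end{enumerate}
Conversely, suppose that the plant state is bounded, $w,v\in L^2$ and \eqref{eq:exc} fails. Then the same data have an explanation with $p\neq p^\star$, so that no estimator can guarantee convergence to the true parameter.
\end{thm}

Item (i) does not require the data to come from \eqref{eq:plant}. Under persistent noise or modelling errors, it gives $\mu_k(\hat p_k)/\mu_k^{\min}\to1$ whenever $\mu_k^{\min}\to\infty$. When the data have an explanation, it gives $\sup_k\mu_k(\hat p_k)<\infty$, which yields convergence rates. For instance, if $\mu_k(p)\geq g_k|p-p^\star|^2-c$ on $\Theta$ for a constant $c$, then $|\hat p_k-p^\star|=O(g_k^{-1/2})$. The supervisor does not need to know $g_k$.

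Item (ii) also covers parameters that cannot be identified. The state error tends to zero whenever the states of all explanations approach one another, and any estimator needs this property in order to guarantee state convergence.

\subsection{Proof of Theorem \ref{thm:bank}}
We establish regularity of the ideal bank, bound the errors due to grouping and to sampling, and then analyse a single test.

\begin{lem}\label{lem:reg}
There is a constant $M\geq1$, depending only on $n$, the observer, $T_d$ and $\Delta$, such that the following hold for all $p,q\in\Theta$, $k\in\mathbb{N}$, $j\geq1$ and $t\geq0$.
\begin{enumerate}[(a)]
\item The quantities $|\xi(p,t)|$, $\|e_k(p)\|$ and $z_{k,j}(p)$ are at most $M$. The quantities $|\xi(p,t)-\xi(q,t)|$ and $\|e_k(p)-e_k(q)\|$ are at most $M|p-q|$.
\item For each cell $Q$ of depth $j$, there is a linear map $P_k:\mathbb{R}^d\to L^2$ such that $\|P_ka\|\leq M|a|$ for all $a$, and $\|e_k(p)-P_k\phi([p]_j)\|\leq M\rho_j$ for all $p\in Q$.
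\item $\big|z_{k,j}(p)-\|e_{k+j}(p)\|\big|\leq M\rho_j$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\hat f$ is bounded on bounded sets, there is $\tau>0$ such that a solution of \eqref{eq:obs} started from $0$, at any time, stays in the unit ball for a duration $\tau$. Compare successively the solutions started from $0$ at the times $s,s+\tau,s+2\tau,\dots$. By Assumption \ref{as:contr}, the first of them is bounded by $1+\kappa/(1-e^{-\lambda\tau})$. This bounds $\xi$ and the states of all probes.

Assumption \ref{as:contr} also bounds the transition matrix of the variational equation along any solution by $\kappa e^{-\lambda(t-s)}$. Each $p$-derivative of $\xi$ of order between $1$ and $r$ solves this equation with zero initial value. Its forcing term is a polynomial in the derivatives of $\hat f$ and in the lower-order derivatives of $\xi$. By induction on the order, all these derivatives are bounded uniformly in $p$, $t$ and the data. The same is then true for $\tilde y$, and (a) follows.

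The Taylor polynomial of $e_k$ of degree $r-1$ at the centre of $Q$ has the form $P_k\phi$, with uniformly bounded coefficients. Its remainder on $Q$ is $O(\rho_j)$. Evaluating it at $[p]_j\in Q$ and using $|p-[p]_j|\leq\rho_j$ gives (b).

Finally, \eqref{eq:Td} implies $\kappa e^{-\lambda jT_d}\leq\rho_j$. During its last period, the state of a probe is thus within $O(\rho_j)$ of $\xi(p,\cdot)$. This gives (c).
\end{proof}

From now on, $C$ denotes constants that depend only on $n$ and $M$ and that may change from line to line. The next lemma shows that the representatives follow every survivor, up to a small uniform error and an error whose energy is bounded independently of the horizon.

\begin{lem}\label{lem:track}
Let $j\geq1$ and $B\geq1$. Let $E_0\supseteq\dots\supseteq E_k$ be subsets of $\Theta$ such that $\mu_s\leq2B$ on $E_s$ for each $s\leq k$. Given $q\in E_k$, let $q_s$ be the representative of the level-$j$ group of $E_s$ that contains $q$. Then there are $\zeta_0,\dots,\zeta_k\geq0$ such that
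\[
\|e_{s+j}(q)-e_{s+j}(q_s)\|\leq C\rho_j+\zeta_s\quad(s\leq k),\qquad
\sum_{s=0}^k\zeta_s^2\leq Cj^2m_j^{-2}B .
\]
\end{lem}
\begin{proof}
Let $Q$ be the cell of depth $j$ that contains $q$. Let $W_s$ and $V_s$ be the set and the matrix used to group $E_s\cap Q$. The sets $W_s$ decrease, so $D_s:=|\det V_s|$ is non-increasing. Moreover, $\rho_j^d\leq D_s\leq d!$. Hence $\{0,\dots,k\}$ splits into at most $Cj$ intervals on each of which $\lfloor\log_2D_s\rfloor$ is constant.

Fix one interval. Let $s'$ be its last element and let $s$ be any of its elements. The columns of $V_{s'}$ and of $V_s$ belong to $W_s$. By Cramer's rule, the entries of $V_{s'}^{-1}V_s$ are at most $D_s/D_{s'}\leq2$ in absolute value. Since $q$ and $q_s$ are in the same group, $|V_s^{-1}(\phi([q]_j)-\phi([q_s]_j))|\leq2/m_j$. It follows that
\begin{equation}\label{eq:span}
\phi([q]_j)-\phi([q_s]_j)=V_{s'}a_s,\qquad|a_s|\leq4d/m_j .
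\end{equation}

Let $\phi([p_1]_j),\dots,\phi([p_{d'}]_j)$ be those columns of $V_{s'}$ that are not columns of $\rho_jI_d$, where $p_i\in E_{s'}\cap Q$ and $d'\leq d$. By Lemma \ref{lem:reg}(b), the image of $\phi([p_i]_j)$ under $P_{s+j}$ has norm at most $\|e_{s+j}(p_i)\|+M\rho_j$. The image of any other column has norm at most $M\rho_j$. Apply $P_{s+j}$ to \eqref{eq:span}, and use Lemma \ref{lem:reg}(b) at $q$ and at $q_s$. This gives the first inequality, with
\[
\zeta_s:=\frac{4d}{m_j}\sum_{i=1}^{d'}\|e_{s+j}(p_i)\| .
\]
The points $p_i$ are the same throughout the interval, and they belong to $E_{s'}$. Therefore
\[
\sum_{s\leq s'}\|e_{s+j}(p_i)\|^2\leq\mu_{s'}(p_i)+(j+1)M^2\leq CjB .
\]
The sum of $\zeta_s^2$ over the interval is thus at most $Cjm_j^{-2}B$. Summing over the intervals completes the proof.
\end{proof}

The outcome of a probe depends on several consecutive draws. We therefore need a delayed version of a standard martingale inequality. Let $\mathcal F_s$ be the $\sigma$-field generated by $\omega_0,\dots,\omega_s$, with $\mathcal F_{-1}$ trivial.

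\begin{lem}\label{lem:conc}
For $s\in\mathbb{N}$, let $X_s\in[0,R]$ be $\mathcal F_{s+j}$-measurable, and let $Y_s:=\mathbb{E}[X_s\mid\mathcal F_{s-1}]$. Let $\theta\in(0,1]$ and $\nu>0$. With probability at least $1-2(j+1)e^{-\nu}$,
\[
\Big|\sum_{s<k}(X_s-Y_s)\Big|\leq\theta\sum_{s<k}Y_s+\frac{(j+1)R\nu}{\theta}\qquad\text{for all }k .
\]
\end{lem}
\begin{proof}
The inequalities $e^a\leq1+a+a^2$ for $|a|\leq1$ and $X_s^2\leq RX_s$ give
\[
\mathbb{E}\big[e^{\pm\theta X_s/R}\mid\mathcal F_{s-1}\big]\leq\exp\big((\pm\theta+\theta^2)Y_s/R\big).
\]
Restrict $s$ to one residue class modulo $j+1$. For either sign, $\exp\big(\pm\frac\theta R\sum(X_s-Y_s)-\frac{\theta^2}R\sum Y_s\big)$ is then a non-negative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $e^\nu$ is at most $e^{-\nu}$. Take a union bound over the signs and the classes, and add the resulting inequalities over the classes.
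\end{proof}

Lemma \ref{lem:track} requires the survivors to have small monitoring signals, which is what a test is meant to ensure. The next lemma closes this loop by induction on time.

\begin{lem}\label{lem:test}
There are constants $C_0$ and $b_*$, depending only on $n$ and $M$, such that the following holds for each $b\geq b_*$. We have $\eta_b:=C_0b^{-1/(16d)}\leq1/2$ and, with probability at least $1-e^{-b}$, for all $k\in\mathbb{N}$ and $q\in\Theta$,
\begin{equation}\label{eq:correct}
q\in E^b_k\ \Rightarrow\ \mu_k(q)\leq(1+\eta_b)B_b,\qquad
q\notin E^b_k\ \Rightarrow\ \mu_k(q)\geq(1-\eta_b)B_b .
\end{equation}
\end{lem}
\begin{proof}
Fix $b$ and omit it from $B$, $S$, $E$, $\psi$ and $\pi$. Set $\theta_j:=3^{-j/(16d)}$. Sums over $j$ run over $j\geq j_b$.

\emph{Step 1: sampling error.} Fix a level $j$ and one of the $3^{rnj}$ centres $g$ of the cells of depth $rj$. All points $p\in E_s$ with $[p]_j=g$ belong to one level-$j$ group. If there are such points, let $i_s$ be the number of this group and $q_s$ its representative, and define
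\[
Y^{j,g}_s:=\psi_j(z_{s,j}(q_s)),\qquad
X^{j,g}_s:=\frac{Y^{j,g}_s}{\pi_j}\,\mathbf 1\{\omega_s=(b,j,i_s),\ \omega_{s+1}=\dots=\omega_{s+j}=\textsf{continue}\}.
\]
Otherwise, set both variables to zero. The set $E_s$ is determined by $\omega_0,\dots,\omega_{s-1}$, and the function $z_{s,j}$ is deterministic by Assumption \ref{as:data}. Hence $X_s^{j,g}$ is $\mathcal F_{s+j}$-measurable and $\mathbb{E}[X^{j,g}_s\mid\mathcal F_{s-1}]=Y^{j,g}_s$. By the definition of the policy,
\begin{equation}\label{eq:score}
S_k(q)=\sum_j\sum_{s<k-j}X_s^{j,[q]_j}\qquad\text{for }q\in E_{k-1}.
\end{equation}

Since $(10/9)^2\leq3^{1/4}$ and $m_j^d\leq2^d3^{j/8}$, we have $\pi_j^{-1}\leq Cb^23^{(n+3/8)j}$. Since $2r\geq n+1$, we have $\varepsilon_{j-1}^2\leq C3^{-(n+3/4)j}$. All readings are at most $M$, and $3^{j_b}\leq3b$. Consequently $X^{j,g}_s\leq R_j$, where
\[
R_{j_b}:=Cb^{n+2+3/8},\qquad R_j:=Cb^23^{-3j/8}\quad(j>j_b).
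\]
Apply Lemma \ref{lem:conc} to each pair $(j,g)$, with $\theta=\theta_j$ and $\nu=\nu_j:=b+(rn+2)j\ln3$. The total probability of failure is at most $e^{-b}\sum_{j\geq1}2(j+1)9^{-j}\leq e^{-b}$. As $\nu_j\leq Cbj$ and $\theta_j^{-1}\leq3^{j/16}$,
\[
\sum_j\frac{(j+1)R_j\nu_j}{\theta_j}\leq Cj_b^2b^{n+3+7/16}+Cb^3\sum_{j\geq1}j^23^{-5j/16}\leq Cb^{n+4}.
\]
In view of \eqref{eq:score}, the following therefore holds with probability at least $1-e^{-b}$, for all $k\geq1$ and $q\in E_{k-1}$:
\begin{equation}\label{eq:sampling}
\Big|S_k(q)-\sum_jU_j\Big|\leq\sum_j\theta_jU_j+Cb^{n+4},\qquad U_j:=\sum_{s<k-j}Y_s^{j,[q]_j}.
\end{equation}
The rest of the argument takes place on this event and is deterministic.

\emph{Step 2: a scalar inequality.} Suppose that $z,z',\zeta\geq0$, $0<\theta\leq1/2$ and $|z-z'|\leq\theta\varepsilon_j+\zeta$. We claim that
\begin{equation}\label{eq:scalar}
|\psi_j(z)-\psi_j(z')|\leq24\theta z'^2+7\zeta^2/\theta .
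\end{equation}
Let $Z:=\max\{z,z'\}$. If $Z\leq\varepsilon_j$, the left-hand side vanishes. Otherwise $|z-z'|\leq\theta Z+\zeta$, which implies $Z\leq2(z'+\zeta)$. By \eqref{eq:psi}, the left-hand side is then at most
\[
2Z(\theta Z+\zeta)\leq3\theta Z^2+\zeta^2/\theta\leq24\theta(z'^2+\zeta^2)+\zeta^2/\theta .
\]
The claim follows because $24\theta\leq6/\theta$.

\emph{Step 3: induction.} Property \eqref{eq:correct} holds at $k=0$. Suppose that it holds up to $k-1$, and let $q\in E_{k-1}$. Then Lemma \ref{lem:track} applies to $E_0,\dots,E_{k-1}$. For $b_*$ large, we also have $\mu_k(q)\leq2B+M^2\leq3B$.

Note that $\theta_j\varepsilon_j\geq3^{j/16}\rho_j$ and $m_j^{-2}\leq\theta_j^4$. Since $j_b\to\infty$ with $b$, we can take $b_*$ so large that $\theta_j\leq1/2$ for all $j\geq j_b$, and that Lemmas \ref{lem:reg}(c) and \ref{lem:track} give, for each such $j$,
\[
\big|z_{s,j}(q_s)-\|e_{s+j}(q)\|\big|\leq\theta_j\varepsilon_j+\zeta_s\quad(s<k),\qquad\sum_{s<k}\zeta_s^2\leq\theta_j^2B .
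\]
Put $\bar U_j:=\sum_{s<k-j}\psi_j(\|e_{s+j}(q)\|)$, which is at most $3B$. Summing \eqref{eq:scalar} over $s<k-j$ yields
\begin{equation}\label{eq:bias}
|U_j-\bar U_j|\leq24\theta_j\mu_k(q)+7\theta_jB\leq79\theta_jB .
\end{equation}
In particular, $U_j\leq43B$. The sum $\bar U_j$ omits only the first $j$ periods. Hence, by \eqref{eq:psi},
\begin{equation}\label{eq:start}
0\leq\mu_k(q)-\sum_j\bar U_j\leq j_bM^2+\sum_{j>j_b}j\varepsilon_{j-1}^2\leq Cb .
\end{equation}
Now combine \eqref{eq:sampling}, \eqref{eq:bias} and \eqref{eq:start}. Since $\sum_j\theta_j\leq Cb^{-1/(16d)}$ and $b^{n+4}=B/b$, we obtain
\[
|S_k(q)-\mu_k(q)|\leq C_0b^{-1/(16d)}B=\eta_bB .
\]
The induction hypothesis was used only through the bound $\mu_s\leq2B$ on $E_s$. Thus $C_0$ depends only on $n$ and $M$, and we can enlarge $b_*$ so that $\eta_b\leq1/2$. The last display gives \eqref{eq:correct} at time $k$ for $q\in E_{k-1}$. For $q\notin E_{k-1}$, it follows from $q\notin E_k$ and $\mu_k(q)\geq\mu_{k-1}(q)$.
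\end{proof}

We can now prove Theorem \ref{thm:bank}. Let $b_0$ be the least integer, not smaller than $b_*$, such that \eqref{eq:correct} holds for all $b\geq b_0$, all $k$ and all $q$. Lemma \ref{lem:test} gives $\mathbb{P}(b_0>b)\leq2e^{-b}$ for $b\geq b_*$. Hence $K:=2B_{b_0}$ is almost surely finite and satisfies the stated tail bound.

Fix $k$ and $p$, and write $\hat\mu_k(p)=\beta^{n+5}$ with $\beta\in\mathbb{N}$. If $\beta<b_0$, then $p\in E^{b_0}_k$, so both $\mu_k(p)$ and $\hat\mu_k(p)$ lie in $[0,K]$. If $\beta\geq b_0$, then $p\notin E^\beta_k$ and $p\in E^{\beta+1}_k$, so
\[
(1-\eta_\beta)B_\beta\leq\mu_k(p)\leq(1+\eta_{\beta+1})B_{\beta+1}\leq\big(1+C\beta^{-1/(16d)}\big)B_\beta .
\]
In this case $|\hat\mu_k(p)-\mu_k(p)|\leq CB_\beta^{1-\gamma}$ and $B_\beta\leq2\mu_k(p)$. Inequality \eqref{eq:main} follows in both cases. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:est}}
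We first characterise explanations in terms of the monitoring signals.

\begin{lem}\label{lem:expl}
If $\mu(p,\infty)<\infty$, then $(p,\xi(p,\cdot))$ is an explanation. Conversely, every explanation $(p,x)$ satisfies $\mu(p,\infty)<\infty$ and $x(t)-\xi(p,t)\to0$.
\end{lem}
\begin{proof}
The bounded trajectory $\xi(p,\cdot)$ satisfies \eqref{eq:plant} with parameter $p$ and with
\[
v=-\tilde y,\qquad w=\hat f(\xi,p,u,y)-\hat f(\xi,p,u,h(\xi,p,u)).
\]
Both signals are bounded by a multiple of $|\tilde y|$, which proves the first statement.

Now let $(p,x)$ be an explanation. By Assumption \ref{as:smooth}, $\dot x=\hat f(x,p,u,y)+\bar w$, where $|\bar w|$ is bounded by a multiple of $|w|+|v|$. The nonlinear variation-of-constants formula and Assumption \ref{as:contr} give
\[
|x(t)-\xi(p,t)|\leq\kappa e^{-\lambda t}|x(0)|+\kappa\int_0^te^{-\lambda(t-s)}|\bar w(s)|\,ds .
\]
Since $\bar w\in L^2$, the right-hand side is square integrable and tends to zero. It follows that $\tilde y=h(\xi,p,u)-h(x,p,u)-v$ belongs to $L^2$.
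\end{proof}

To prove (i), let $a:=\mu_k(\hat p_k)$. Apply \eqref{eq:main} at $\hat p_k$ and at a minimiser of $\mu_k$. Since $\hat p_k$ minimises $\hat\mu_k$,
\[
a\leq\mu^{\min}_k+2Ca^{1-\gamma}+2K .
\]
Young's inequality and $K\geq1$ give $a\leq2\mu_k^{\min}+CK$. Substituting this into the right-hand side proves (i).

To prove (ii), note that $\mu^{\min}_k$ is bounded by Lemma \ref{lem:expl}. By \eqref{eq:main}, the non-decreasing integer sequence $\min_\Theta\hat\mu_k$ is bounded, and hence eventually constant. From then on, the set of minimisers of $\hat\mu_k$ can only shrink. For any fixed $j$, the first cell of depth $j$ that meets this set can only move forward in the order, so it is eventually constant. This cell contains $\hat p_k$ once $rk\geq j$. Therefore $(\hat p_k)$ is a Cauchy sequence, with a limit $p_\infty\in\Theta$. For every $l$, continuity of $\mu_l$ and item (i) give
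\[
\mu_l(p_\infty)=\lim_{k\to\infty}\mu_l(\hat p_k)\leq\sup_k\mu_k(\hat p_k)<\infty .
\]
By Lemma \ref{lem:expl}, $p_\infty$ and $x_\infty:=\xi(p_\infty,\cdot)$ form an explanation.

Next, let $\delta_k:=|\hat x(t_k)-\xi(\hat p_k,t_k)|$. Assumption \ref{as:contr}, \eqref{eq:Td} and Lemma \ref{lem:reg}(a) give
\[
\delta_{k+1}\leq\delta_k/3+M|\hat p_{k+1}-\hat p_k|,
\]
so $\delta_k\to0$. On $[t_k,t_{k+1}]$, we have $|\hat x(t)-x_\infty(t)|\leq\kappa\delta_k+M|\hat p_k-p_\infty|$. This proves (ii).

Under the hypotheses of (iii), the true pair is an explanation, and \eqref{eq:exc} forces $p_\infty=p^\star$. Lemma \ref{lem:expl} then gives $x(t)-x_\infty(t)\to0$, which proves (iii). The converse statement follows from the first part of Lemma \ref{lem:expl}. \hfill$\Box$

\section{Necessity of randomisation and smoothness}\label{sec:low}
An \emph{$N$-observer policy} assigns parameters to $N$ copies of \eqref{eq:obs} at each time $t_k$, and may reset their states. Its decisions and its outputs $\hat p_k$ and $\hat\mu_k$ are measurable functions of the past data, the past states and outputs of these copies, and a random seed. It has no other access to $f$, $\hat f$ or $h$. It is \emph{deterministic} if it does not use the seed. Memory and computation are unrestricted. The schemes of \cite{chong15}, and the terminating DIRECT scheme of \cite{chong17}, are deterministic policies in this sense. Ours is a $2$-observer policy.

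The counterexamples are \emph{static systems}, by which we mean
\[
f=-\lambda x,\qquad\hat f=-\lambda\hat x,\qquad h=H(p,u),\qquad y\equiv0,\qquad u(t)=\tfrac1{k+1}\ \text{ on }[t_k,t_{k+1}).
\]
They satisfy Assumptions \ref{as:data} and \ref{as:contr}, as well as \eqref{eq:Td} when $\lambda$ is large. A static system is of \emph{class $\ell$} if $H$ and its $p$-derivatives up to order $\ell$ are jointly continuous and bounded by $1$.

\begin{thm}\label{thm:low}
Let $n,N,\ell\geq1$ be integers, and fix an $N$-observer policy.
\begin{enumerate}[(i)]
\item If the policy is deterministic, there is a static system that satisfies Assumption \ref{as:smooth} with derivatives of every order, and for which $v\in L^2$ and \eqref{eq:exc} holds, but $\hat p_k\not\to p^\star$.
\item If $2\ell<n$ and $\delta>0$, there is a static system of class $\ell$ for which $v=0$ and \eqref{eq:exc} holds, but $\mathbb{P}(\hat p_k\to p^\star)\leq\delta$.
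\item If $2\ell\leq n$ and $K_0>0$, there is a static system of class $\ell$ for which the event
\begin{equation}\label{eq:weak}
|\hat\mu_k(p)-\mu_k(p)|\leq\mu_k(p)/4+K_0\quad\text{for all }p\text{ and }k
\end{equation}
has probability less than $1/2$.
\end{enumerate}
\end{thm}

The constant $M$ of Lemma \ref{lem:reg} can be taken to be the same for all static systems of class $r$. On that class, our policy thus achieves \eqref{eq:weak} with probability at least $1/2$ for a single $K_0$. By (iii), the order $r$ in Theorem \ref{thm:bank} cannot be replaced by a smaller positive integer.

\begin{proof}
We specify the functions $H_k:=H(\cdot,1/(k+1))$ and interpolate linearly in $u$, with $H=0$ for $u\leq0$ and $H=H_0$ for $u\geq1$. A $p$-derivative of $H$ is jointly continuous if the corresponding derivative of $H_k$ tends uniformly to zero. We have $\mu_k(p)=T_d\sum_{l<k}H_l(p)^2$, and $v=-H_k(p^\star)$ on $[t_k,t_{k+1})$. Fix a smooth function $\chi:\mathbb{R}^n\to[0,1]$ with $\chi(0)=1$ and with support in $\{|p|<1\}$.

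(i) Let $a_k:=(k+1)^{-1/2}$ and $\tau_k:=\ln^{-2}(k+3)$. Consider a reference run of the policy, on the system $H_k\equiv a_k$. For $c\in\Theta$, set $\sigma_k(c):=1$ if all $N$ parameters used in period $k$ of this run are at distance at least $\tau_k$ from $c$. Set $\sigma_k(c):=0$ otherwise. Define
\[
H^c_k(p):=a_k\big(1-\sigma_k(c)\,\chi((p-c)/\tau_k)\big).
\]
Each derivative of $H_k^c$ tends uniformly to zero. Since $H^c_k=a_k$ at the parameters used in period $k$, induction shows that the run on $H^c$ coincides with the reference run, for every $c$.

For $p\neq c$, we have $H^c_k(p)=a_k$ for all large $k$, so $\mu(p,\infty)=\infty$. On the other hand,
\[
\int_\Theta\sum_kH^c_k(c)^2\,dc\leq\sum_ka_k^2N(2\tau_k)^n<\infty .
\]
For almost every $c$, the choice $p^\star=c$ therefore gives $v\in L^2$ and \eqref{eq:exc}. The sequence $\hat p_k$ is the same for all $c$, so it converges to at most one of these values.

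(ii) Choose $s$ with $1/n<s<1/(2\ell)$. Let $a_k:=(k+k_0)^{-1/2}$, $\tau_k:=(k+k_0)^{-s}$ and
\[
H^c_k(p):=a_k\big(1-\chi((p-c)/\tau_k)\big).
\]
For $k_0$ large, these systems are of class $\ell$, and $N\sum_k(2\tau_k)^n\leq\delta$. With $p^\star=c$, we have $v=0$ and \eqref{eq:exc}.

Draw $c$ uniformly from $\Theta$, independently of the seed, and compare with the reference run on $H_k\equiv a_k$ with the same seed. The two runs coincide unless, for some $k$, a parameter used in period $k$ of the reference run is within $\tau_k$ of $c$. This has probability at most $\delta$. The estimates of the reference run are independent of $c$, so they converge to $c$ with probability zero. The average over $c$ of $\mathbb{P}(\hat p_k\to c)$ is thus at most $\delta$, which proves (ii).

(iii) Partition $\Theta$ into $m^n$ equal cubes with centres $c_i$. Give each cube an independent type, equal to $1/4$ or $3/4$ with equal probability. Let $L:=Am^{2\ell}$, where the integer $A$ is fixed below. Given the types, draw independent Bernoulli variables $\sigma_{k,i}$, $k<L$, whose mean is the type of cube $i$. Define
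\[
H_k(p):=am^{-\ell}\sum_i\sigma_{k,i}\,\chi(2m(p-c_i))\quad(k<L),\qquad H_k:=0\quad(k\geq L).
\]
For a small $a>0$ that does not depend on $m$, every such system is of class $\ell$. Choose $A$ so that $\Lambda:=T_da^2A\geq20K_0$.

The ratio $\mu_L(c_i)/\Lambda$ is the empirical mean of $\sigma_{0,i},\dots,\sigma_{L-1,i}$. By Hoeffding's inequality, all these means are within $0.05$ of the corresponding types, except with probability at most $2m^ne^{-L/200}$. If \eqref{eq:weak} also holds, then $\hat\mu_L(c_i)\leq0.425\Lambda$ for type $1/4$, and $\hat\mu_L(c_i)\geq0.475\Lambda$ for type $3/4$. Thresholding $\hat\mu_L$ then recovers every type.

Reveal $\sigma_{k,i}$ to the policy whenever one of its parameters lies in cube $i$ during period $k$. The seed and the revealed variables determine $\hat\mu_L$. At most $NL\leq NAm^n$ variables are revealed, so at least half of the cubes have at most $2NA$ revealed variables. Given the seed and the revealed variables, the types remain independent, because the likelihood factorises over the cubes. Each revealed variable changes the odds of the corresponding type by a factor of $3$. In each of those cubes, both types therefore have conditional probability at least $\epsilon:=1/(1+3^{2NA})$.

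It follows that the probability of \eqref{eq:weak}, averaged over the systems, is at most
\[
(1-\epsilon)^{m^n/2}+2m^ne^{-L/200}.
\]
This tends to zero as $m\to\infty$, which proves (iii).
\end{proof}

\section{Application: a neural mass model}\label{sec:ex}
The model of Jansen and Rit \cite{jansen}, which is the example in \cite{chong15,chong17}, can be written as
\begin{align*}
\ddot x_1+2\alpha\dot x_1+\alpha^2x_1&=p_1\alpha\,\mathrm{sig}(x_2-x_3),\\
\ddot x_2+2\alpha\dot x_2+\alpha^2x_2&=p_1\alpha\big(u+c_2\,\mathrm{sig}(c_1x_1)\big),\\
\ddot x_3+2\beta\dot x_3+\beta^2x_3&=p_2\beta c_4\,\mathrm{sig}(c_3x_1),
\end{align*}
with output $y=x_2-x_3+v$. Here $\alpha=100$, $\beta=50$, the constants $c_i$ are known, and $\mathrm{sig}$ is a logistic function. The synaptic gains $(p_1,p_2)$ lie in a known rectangle, which we rescale to $\Theta$. The linear parts are stable and $\mathrm{sig}$ is bounded, so the state is bounded for every bounded input.

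As the observer, take a copy of the model in which $\mathrm{sig}(x_2-x_3)$ is replaced by $\mathrm{sig}(y)$. Assumption \ref{as:smooth} holds, with $n=r=2$. Consider the difference between two solutions of this observer. Its first block obeys an unforced stable linear equation. The other two blocks obey stable linear equations whose inputs are bounded by a fixed multiple of the first block, since $\mathrm{sig}$ is globally Lipschitz. Assumption \ref{as:contr} therefore holds for any $\lambda<50$, with a constant $\kappa$ that does not depend on the parameter or the data.

Theorems \ref{thm:bank} and \ref{thm:est} thus apply to all bounded, piecewise continuous, open-loop signals $u$ and $v$. When $v$ has finite energy, two observers almost surely recover the synaptic gains and the membrane potentials from every recording that determines the gains, that is, every recording that satisfies \eqref{eq:exc}.

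\section{Conclusions and future work}\label{sec:conc}
For bounded open-loop data and contracting observers with more than $n/2$ derivatives, one randomly scheduled observer recovers the monitoring signals of the ideal bank. With a second observer, PE can be replaced by a condition that is necessary and sufficient for parameter estimation under finite-energy disturbances. For policies that see the model only through a bounded number of observers, the randomisation cannot be dropped, and the monitoring signals cannot be recovered with less smoothness.

These results establish what the architecture can achieve in principle. The constants are large, and we make no claim about practical transients. Reducing the constants and the computational cost in Remark \ref{rem:cost} is left for future work. Closed-loop operation also remains open, as does the question of whether parameter convergence alone is possible with exactly $n/2$ derivatives.

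\end{document}
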